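# Accelerating Successive Piecewise Linearization without Kink Qualifications or Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griewank and Walther proved that successive piecewise linear optimization with a proximal term (SPLOP) converges linearly under the linear independence kink qualification, second order sufficiency and strict complementarity. We show that linear convergence of SPLOP, whatever its cause, can be accelerated. Suppose that the smooth parts of the objective have locally Lipschitz second derivatives, that the model problems are solved exactly, and that the proximal parameter is at least three times a curvature bound. If SPLOP contracts the optimality gap by $1-1/\kappa$ on a ball of explicit radius about the starting point, then a randomized momentum version reduces the gap by a factor $\varepsilon$ with an expected number of $O(\sqrt\kappa\log(1/\varepsilon))$ model problems, plus a term independent of $\varepsilon$. That term is exponential in the number of switching variables, but involves neither the dimension nor any measure of degeneracy of the kinks. The method does not need to know $\kappa$. No kink qualification, strict complementarity or convexity is assumed, and the minimizers may form a singular set. The result applies locally under quadratic growth and under the Polyak–Łojasiewicz inequality. Its proof shows that the optimal value of the model problem nearly satisfies Euler's identity of degree two about every minimizer, at all but a bounded number of dyadic scales.

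## 1. Introduction and Motivation

We consider objectives $\varphi:\mathbb R^n\to\mathbb R$ that are evaluated by a program consisting of smooth operations and $s$ absolute values. Replacing the smooth operations by their tangents at $y$ gives Griewank's piecewise linearization $\Delta\varphi(y;\cdot)$ [10]. On bounded sets it satisfies

$$|\varphi(y+h)-\varphi(y)-\Delta\varphi(y;h)|\le\tfrac\gamma2\|h\|^2. \tag{1}$$

**Successive piecewise linear optimization.** For a proximal parameter $q>0$, the *model problem* at $y$ is

$$E(y)=\min_h\Big\{\varphi(y)+\Delta\varphi(y;h)+\tfrac q2\|h\|^2\Big\}. \tag{2}$$

We fix a Borel selection $h(y)$ of its global minimizers and put $S(y)=y+h(y)$. SPLOP iterates the map $S$. We call $E$ the *envelope* of $\varphi$.

Griewank and Walther [11] proved local linear convergence of SPLOP under the Linear Independence Kink Qualification (LIKQ), second order sufficiency and strict complementarity. Their rate is that of steepest descent on the reduced problem, and on their ill-conditioned LASSO example the contraction factor is very close to one. They also observed linear convergence on examples that violate LIKQ. For strictly convex quadratics, momentum replaces the condition number by its square root. We ask whether piecewise linear models permit the same gain when the kinks are nonconvex and degenerate.

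**Earlier work on acceleration.** Unaccelerated linear convergence of model-based methods is known under error bounds and growth conditions [1, 4, 5]. For nonsmooth problems, accelerated rates have been obtained under convexity [6, 17, 18]. The local analysis of inertial splitting methods in [16] uses a nondegeneracy condition to identify an active manifold.

For smooth nonconvex functions with the Polyak–Łojasiewicz (PL) inequality, local acceleration was proved by Kassing and Weissmann [15] in class $C^4$ and by Feng and Yuan [8] in class $C^2$. In that setting the minimizers form a manifold with a definite normal Hessian [20]. Other results assume that gradients point sufficiently well away from a minimizer, as in quasar-convexity [12, 13, 14, 23].

Some structure is indispensable. Yue, Fang and Lin [24] proved that deterministic gradient methods need $\Omega(\kappa\log(1/\varepsilon))$ steps on PL functions with Lipschitz gradient and condition number $\kappa$. Their hard instances are piecewise quadratic, with a number of kinks that grows like $\kappa\log(1/\varepsilon)$.

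Simple piecewise smooth functions already lack the geometry used in the positive results.

*Example 1.1.* The function $|x_2-x_1^2|+\beta x_1^2$ with $0<\beta<1/3$ grows quadratically at the origin. For $x=(t,t^2)\neq0$ its value at $x/2$ exceeds its value at $x$, so its small level sets are not star-shaped about the minimizer. The function $\min(|x_1|,x_2^2)$ from [11, Example 2.8] is minimal on two crossing lines, and LIKQ fails at the crossing.

**The main result.** Let $X$ be a closed ball and $x_0\in X$. We make two assumptions.

**(A1)** The smooth functions in the abs-normal form of $\varphi$ have locally Lipschitz second derivatives, and $q\ge3\gamma$ for a curvature bound $\gamma$ on $X$ in the sense of Definition 2.3.

**(A2)** There are $\varphi_*\in\mathbb R$ and $\kappa\ge1$ such that $\varphi(S(y))\ge\varphi_*$ for all $y\in X$, and

$$\varphi(S(y))-\varphi_*\le(1-1/\kappa)(\varphi(y)-\varphi_*)\qquad\text{for } y\in X \text{ with } \varphi(y)\le\varphi(x_0).$$

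On a given ball, the condition on $q$ holds for all large $q$. Assumption (A2) says that SPLOP itself converges linearly. The number $B\ge2$ below bounds the derivatives of the smooth functions as specified in Section 2, as well as $q$, $1/q$ and $\varphi(x_0)-\varphi_*$.

**THEOREM 1.2.** *Assume (A1) and (A2), and let $X$ contain the ball about $x_0$ of radius $2^{10}\kappa^{5/2}\sqrt{(\varphi(x_0)-\varphi_*)/q}$. Then the iterates $x_j$ of Algorithm 4.1, whose only parameter is $q$, converge to a point with value $\varphi_*$. For every $\varepsilon\in(0,1)$, the expected number of model problems solved until $\varphi(x_j)-\varphi_*\le\varepsilon(\varphi(x_0)-\varphi_*)$ is at most*

$$171\sqrt\kappa\,\log_2(1/\varepsilon)+C\,10^s\,\kappa\log^2(B\kappa), \tag{3}$$

*where $C$ is an absolute constant.*

Thus the kinks enter only through $\kappa$ and a one-time cost. The bound contains no singular value of a kink Jacobian, no complementarity margin and no distance to an inactive kink. Among dimension-independent bounds, its first term has the best possible order for methods that stay in the span of the gradients when $s=0$; see Section 5.

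The theorem counts model problems. Solving one may be hard in general, since even testing first order minimality of a model is co-NP-complete [22].

**The method of proof.** We apply momentum to $E$ instead of $\varphi$. About any minimizer $\bar x$, the envelope is nearly homogeneous of degree two at most scales. Acceleration from a point $x$ then works if a suitable $\bar x$ is close to $x$. With nonisolated minimizers the iterates may drift, and their limit need not be close enough. We therefore insert long runs of SPLOP at rare random times. Such a run forces the limit to lie nearby, so only boundedly many of them can start where momentum would have failed. Because the times are random, the expected total number of such starting points is bounded too.

**Paper organization.** In Section 2 we compute a gradient of the envelope without any kink qualification. Section 3 proves the approximate Euler identity. Section 4 states the algorithm and proves Theorem 1.2. In Section 5 we derive (A2) from growth conditions and give examples. Section 6 contains a summary and open questions.

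## 2. Objectives in Abs-normal Form and Their Envelopes

As in [11], the objective is given by

$$z=F(x,|z|),\qquad \varphi(x)=f(x,|z|).$$

Here $f$ and $F$ are defined on $\mathbb R^{n+s}$, and $F_i(x,\zeta)$ depends only on $x$ and $\zeta_1,\dots,\zeta_{i-1}$. We write $w(x)=(x,|z(x)|)$, and $u=(u_x,u_\zeta)$ for a general vector of $\mathbb R^{n+s}$. Norms are Euclidean norms and the associated operator norms.

At $w=w(y)$ let $f'=[a^\top\ b^\top]$ and $F'=[Z\ L]$, so that $L$ is strictly lower triangular. The piecewise linearization is defined by

$$\tilde z=z(y)+Zh+L(|\tilde z|-|z(y)|),\qquad \Delta\varphi(y;h)=a^\top h+b^\top(|\tilde z|-|z(y)|). \tag{4}$$

It is globally Lipschitz in $h$, uniformly for $y\in X$. Hence the minimum in (2) is attained, $h(y)$ is bounded on $X$, and $E$ is Lipschitz on $X$.

Let $z^+$ solve (4) for $h=h(y)$, and put

$$w^+(y)=(S(y),|z^+|),\qquad \sigma^0=\operatorname{sgn}z(y),\qquad \sigma=\operatorname{sgn}z^+.$$

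The corresponding diagonal matrices are $\Sigma^0$ and $\Sigma$. We call $(\sigma^0,\sigma)$ the *type* of $y$. There are at most $9^s$ types. We also need the matrix

$$W=W(y)=\begin{bmatrix}I\\ \Sigma^0(I-L\Sigma^0)^{-1}Z\end{bmatrix}.$$

**Constants.** Fix a bounded convex set containing $w(y)$, $w(S(y))$ and $w^+(y)$ for all $y\in X$. On this set, $B$ bounds the first and second derivatives of $(f,F)$ and the Lipschitz constant of the second derivative. As stated above, it also bounds $q$, $1/q$ and the initial gap.

In the estimates below, $O(t)$ denotes a quantity of norm at most $B^{c(s+1)}t$ with an absolute constant $c$. The letter $C$ denotes absolute constants.

**LEMMA 2.1.** *For $y,y'\in X\cup S(X)$ one has $w(y)-w(y')=O(\|y-y'\|)$. For $y\in X$ and $h=h(y)$,*

$$W=O(1),\qquad w^+(y)-w(y)=O(\|h\|),\qquad w(S(y))-w^+(y)=O(\|h\|^2).$$

*Proof.* If $M$ is strictly lower triangular and $\|M\|\le B$, then

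$$z-z'=e+M(|z|-|z'|)\quad\Longrightarrow\quad\|z-z'\|\le B^s\|e\|. \tag{5}$$

Indeed, $|z|-|z'|=\Theta(z-z')$ for a diagonal $\Theta$ with $\|\Theta\|\le1$, and $(I-M\Theta)^{-1}=\sum_{k<s}(M\Theta)^k$. The same series bounds $W$.

The first assertion follows from (5) with the average of $F'$ over the segment between $w(y)$ and $w(y')$. The bound on $w^+-w$ follows from (4) and (5). Finally, Taylor's theorem shows that $z(S(y))$ solves the first equation of (4) up to a residual $O(\|h\|^2)$, so (5) gives the last assertion. ∎

**Multipliers of the model problem.** For a signature $\sigma$ define

$$P_\sigma(x,\zeta)=\begin{pmatrix}f(x,\zeta)\\F(x,\zeta)-\Sigma\zeta\end{pmatrix},\qquad U_\sigma=\{(x,\zeta):\zeta_i=0\text{ whenever }\sigma_i=0\}.$$

If $y$ has type $(\sigma^0,\sigma)$, then (4) gives

$$w^+\in U_\sigma,\qquad P_\sigma(w)+P_\sigma'(w)(w^+-w)=\begin{pmatrix}E(y)-\frac q2\|h\|^2\\0\end{pmatrix}. \tag{6}$$

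**LEMMA 2.2.** *For every $y\in X$ there is $\lambda\in\mathbb R^s$ with $\|\lambda\|\le B^{s+1}$ such that the Lagrangian $\mathcal L=(1,\lambda^\top)P_\sigma$ satisfies*

$$\mathcal L'(w)u=-q\,h^\top u_x\qquad\text{for all }u\in U_\sigma. \tag{7}$$

*Proof.* Put $J=[Z\ \ L-\Sigma]$ and let $u\in U_\sigma$ be small. The vector $z'=z^++\Sigma u_\zeta$ satisfies $|z'|=|z^+|+u_\zeta$. It solves (4) for the increment $h+u_x$ up to a residual of norm $\|Ju\|$. By (5), the exact solution differs from $z'$ by at most $B^s\|Ju\|$. Optimality of $h$ therefore gives

$$(a+qh)^\top u_x+b^\top u_\zeta+\tfrac q2\|u_x\|^2\ge-B^{s+1}\|Ju\|.$$

Replace $u$ by $\pm tu$ and let $t\downarrow0$. The linear form on the left is then bounded in modulus by $B^{s+1}\|Ju\|$ on $U_\sigma$. Hence it equals $-\lambda^\top Ju$ there, with $\|\lambda\|\le B^{s+1}$. This is (7). ∎

Without LIKQ the linear system (7) may have many solutions. We take the one of least norm and define, with this multiplier held fixed,

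$$g(y)=-qh+W^\top\big[\nabla\mathcal L(w(S(y)))-\nabla\mathcal L(w(y))\big]. \tag{8}$$

This vector uses only the first order data $a,b,Z,L$ at $y$ and at $S(y)$. In the analysis we compare it with

$$\hat g(y)=-qh+W^\top\nabla^2\mathcal L(w)\,(w^+-w).$$

Lemmas 2.1 and 2.2 give

$$g(y)-\hat g(y)=O(\|h\|^2). \tag{9}$$

**DEFINITION 2.3.** *A number $\gamma>0$ is a curvature bound on $X$ if (1) holds for $y\in X$ and $y+h\in X\cup S(X)$, and if $\|g(y)+qh(y)\|\le\gamma\|h(y)\|$ for $y\in X$.*

For large $q$ all steps from $X$ have length at most one. The bounds in the proofs of Lemmas 2.1 and 2.2 depend only on derivatives of $f$ and $F$. Hence one $\gamma$ serves for all large $q$, and $q\ge3\gamma$ can always be met. If $F$ is affine and $f(x,\zeta)=f_0(x)+b^\top\zeta$, as for the LASSO, a Lipschitz constant of $\nabla f_0$ is a curvature bound.

From (1) and $q\ge3\gamma$ we obtain, for $x,y\in X$ and $h=h(y)$,

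$$\varphi(S(y))+\tfrac q3\|h\|^2\le E(y)\le\varphi(x)+\tfrac{2q}3\|x-y\|^2,\qquad \|g(y)\|\le\tfrac{4q}3\|h\|. \tag{10}$$

**A chain rule.** The envelope generalizes the forward-backward envelope [21] and the value function used in [19]. It need not be differentiable, and $h$ and $\lambda$ may jump. Nevertheless, $\hat g$ acts as its gradient on every segment, including segments contained in a kink.

**PROPOSITION 2.4.** *Let $y(t)=y(0)+td\in X$ for $0\le t\le1$, and put $\psi(t)=E(y(t))$. Then $\psi'(t)=\hat g(y(t))^\top d$ for almost all $t$.*

*Proof.* We regard $z$, $w$ and $w^+$ as functions of $t$, and partition $[0,1]$ according to the model signature $\sigma$. In any subset of $\mathbb R$, all but countably many points are accumulation points of the subset from both sides. Thus, for almost every $t$, the Lipschitz functions $\psi$, $z$ and $w$ are differentiable at $t$, and $t$ is a two-sided accumulation point of its own class. Fix such a $t$.

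At $t$ we have $|z|'=\Sigma^0z'$, because $|z_i|$ has a minimum wherever $z_i=0$. Differentiating $z=F(y,|z|)$ gives $w'=Wd$.

Let $\mathcal L$ be the Lagrangian at $y(t)$, and define

$$\Lambda(\tau,\omega)=\mathcal L(w(\tau))+\mathcal L'(w(\tau))(\omega-w(\tau))+\tfrac q2\|\omega_x-y(\tau)\|^2.$$

For $\tau$ in the class of $t$, equation (6) gives $\psi(\tau)=\Lambda(\tau,w^+(\tau))$ and $u:=w^+(\tau)-w^+(t)\in U_\sigma$. The data in (4) are Lipschitz in $\tau$, so (5) yields $\|u\|\le c_1(\|u_x\|+|\tau-t|)$. By (7),

$$\psi(\tau)-\Lambda(\tau,w^+(t))\ge\tfrac q2\|u_x\|^2-c_2|\tau-t|\,\|u\|\ge-c_3|\tau-t|^2,$$

with constants independent of $\tau$. The left side vanishes at $\tau=t$ and is differentiable there. Approaching $t$ from both sides shows that its derivative is zero. Hence

$$\psi'(t)=\partial_\tau\Lambda(t,w^+(t))=(w^+-w)^\top\nabla^2\mathcal L(w)\,Wd-qh^\top d.\qquad∎$$

## 3. Euler's Identity without Kink Qualification

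From now on we normalize $\varphi_*=0$. This section uses (A1) and only the first part of (A2), namely $\varphi\circ S\ge0$ on $X$. By (10), $\varphi\ge E\ge0$ on $X$.

Fix $\bar x\in X$ with $\varphi(\bar x)=0$. For $y\in X$, inequality (10) gives

$$E(y)\le\tfrac{2q}3\|y-\bar x\|^2,\qquad\|h(y)\|^2\le2\|y-\bar x\|^2. \tag{11}$$

The *Euler defect*

$$\mathcal R(y)=\big|g(y)^\top(y-\bar x)-2E(y)\big|$$

is therefore $O(\|y-\bar x\|^2)$. We show that it is usually much smaller. The proof compares points of the same type at very different distances from $\bar x$, so no kink Jacobian has to be inverted.

**LEMMA 3.1.** *Let $0<\theta\le1/2$. Suppose that $y_1,\dots,y_{s+2}\in X$ have the same type, and that $\|y_j-\bar x\|\le r_j$ for positive radii with $r_j\le\theta^{s+2}r_{j+1}$. Then, for at least one index $i$,*

$$\mathcal R(y_i)=O\big((\theta+r_i)r_i^2\big).$$

*Proof.* Write $P=P_\sigma$, and mark quantities belonging to $y_j$ by the index $j$. The $s+2$ vectors $\xi_j=(1,\lambda_j)\in\mathbb R^{s+1}$ satisfy a nontrivial relation $\sum_jc_j\xi_j=0$. Choose $i$ to maximize $|c_j|\theta^{-j}$. Then $|c_j/c_i|\le\theta^{j-i}$ for all $j$, so

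$$\xi_i=\sum_{j<i}t_j\xi_j+\tilde\xi,\qquad|t_j|\le\theta^{-(s+1)},\qquad\tilde\xi=O(\theta). \tag{12}$$

If $i=1$, then $1\le\|\xi_1\|=O(\theta)$, and the assertion follows from $\mathcal R(y_1)=O(r_1^2)$.

Let $i>1$ and omit the index $i$. Put

$$\hat y=y-\bar x,\qquad u=w-w_1^+,\qquad u^+=w^+-w_1^+\in U_\sigma,\qquad H=\nabla^2\mathcal L(w).$$

By Lemma 2.1 and (11), the vectors $u$ and $u^+$ are $O(r)$, and $w_j-w_1^+=O(r_j)$. We write $\approx$ for equality up to $O((\theta+r)r^2)$.

*Step 1: the Lagrangian is nearly stationary at $w_1^+$ along $u^+$.* Equations (6) and (11) and Taylor's theorem give $P(w_j^+)=O(r_j^2)$ for all $j$. Consequently,

$$P'(w_1^+)u^+=P(w^+)-P(w_1^+)+O(r^2)=O(r^2).$$

For $j<i$, equation (7) at $y_j$ gives

$$\xi_j^\top P'(w_1^+)u^+=-qh_j^\top u_x^++O(r_jr)=O(r_jr).$$

Since $|t_j|r_j\le\theta r$, it follows from (12) that

$$\mathcal L'(w_1^+)u^+\approx0. \tag{13}$$

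*Step 2: two Hessian identities.* We have $u_x^+=\hat y+h+O(r_1)$. Hence (7) gives $\mathcal L'(w)u^+\approx-qh^\top(\hat y+h)$. Subtracting (13), we obtain

$$u^\top Hu^+\approx-qh^\top(\hat y+h). \tag{14}$$

Taylor expansion at $w$ and equation (6) give, respectively,

$$0\approx\mathcal L(w_1^+)\approx\mathcal L(w)-\mathcal L'(w)u+\tfrac12u^\top Hu,$$

$$E(y)-\tfrac q2\|h\|^2=\mathcal L(w)-\mathcal L'(w)u+\mathcal L'(w)u^+.$$

Eliminating $\mathcal L(w)-\mathcal L'(w)u$ yields

$$u^\top Hu\approx-2qh^\top(\hat y+h)+q\|h\|^2-2E(y). \tag{15}$$

*Step 3: the defect.* The points $y$ and $y_1$ share the signature $\sigma^0$. Therefore

$$z(y)-z(y_1)=Z(y-y_1)+L\Sigma^0(z(y)-z(y_1))+O(r^2).$$

It follows that $w-w_1=W(y-y_1)+O(r^2)$, and hence $W\hat y=u+O(r_1+r^2)$. Using (9), (14) and (15), we conclude that

$$g(y)^\top\hat y\approx-qh^\top\hat y+u^\top Hu^+-u^\top Hu\approx2E(y).\qquad∎$$

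Call a radius $r>0$ *$\eta$-critical for $\bar x$* if $\mathcal R(y)>\eta r^2$ for some $y\in X$ with $\|y-\bar x\|\le r$. Call a sequence of radii *separated* if each term is at most half the preceding one.

**THEOREM 3.2 (Few critical scales).** *Assume (A1) and $\varphi\circ S\ge0$ on $X$. Let $\bar x\in X$ satisfy $\varphi(\bar x)=0$, and let $0<\eta\le1$. Every separated sequence of $\eta$-critical radii in $(0,1/\eta]$ has at most $C\,10^s\log(B/\eta)$ terms. In particular,*

$$g(y)^\top(y-\bar x)=2E(y)+o(\|y-\bar x\|^2)\qquad\text{as }y\to\bar x\text{ in }X. \tag{16}$$

*Proof.* Let $\Gamma=B^{c(s+1)}\ge1$ be the constant of Lemma 3.1, and put $\theta=\eta/(2\Gamma)$. At most $1+\log_2(1/(\eta\theta))$ terms exceed $\theta$.

Among the other terms retain every $I$th, where $I=\lceil(s+2)\log_2(1/\theta)\rceil$. For each retained radius choose a point showing that it is critical. No $s+2$ of these points have the same type, since otherwise Lemma 3.1 would give $\mathcal R(y_i)\le2\Gamma\theta r_i^2=\eta r_i^2$ for one of them. Thus at most $(s+1)9^sI$ terms are at most $\theta$.

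The bound follows from $\log_2(1/\theta)\le C(s+1)\log(B/\eta)$ and $(s+1)^39^s\le C\,10^s$. If (16) failed, there would be an infinite separated sequence of $\eta$-critical radii for some $\eta$. ∎

## 4. Accelerated Linear Convergence

Write $D(x)=\varphi(x)-\varphi(S(x))$ for the decrease in one SPLOP step. The algorithm keeps an estimate $m$ of $\kappa$ and a number $\ell$ that would be a lower bound for the optimal value if the estimate were correct. As in [18], the estimate is revised when the iterates contradict it. The random choice of the extrapolation weight is adapted from the continuized acceleration of Even et al. [7] and its use by Wang and Wibisono [23].

**ALGORITHM 4.1.** Start from $x_0$ with $\nu=1$ and $\ell=-\infty$. In cycle $j=0,1,\dots$ put

$$x=x_j,\qquad m=4^\nu,\qquad K=16\sqrt m,\qquad N=16(\nu+1)m.$$

With probability $K/N$ perform (a), and otherwise perform (b). Then perform (c). All random draws are independent of the past.

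**(a) Long cycle.** Set $x_{j+1}=S^N(x)$. The *test points* are $x,S(x),\dots,S^{N-1}(x)$.

**(b) Momentum cycle.** Put $\rho=4m\sqrt{D(x)/q}$ and $x^0=v^0=x$. Let $\Pi$ be the projection onto the ball of radius $\rho$ about $x$. Put $\tau_0=0$, and for $k\ge1$ draw $\tau_k\in[0,1]$ with density $k(1-\tau)^{k-1}$. For $k=0,\dots,K-1$ compute

$$y^k=x^k+\tau_k(v^k-x^k),\qquad v^{k+1}=\Pi\Big(v^k-\frac{k+1}{4q}\,g(y^k)\Big),$$

$$x^{k+1}=\begin{cases}S(y^k)&\text{if }\|h(y^k)\|\le\rho,\\x&\text{otherwise.}\end{cases}$$

Let $x_{j+1}$ be the first point of least value among $x^1,\dots,x^K$. The only test point is $x$.

**(c) Test.** Replace $\ell$ by the maximum of $\ell$ and the numbers $\varphi(t)-mD(t)$ over the test points $t$. If $\varphi(x_{j+1})<\ell$, increase $\nu$ by one and reset $\ell=-\infty$.

A long cycle solves $N$ model problems. A momentum cycle solves $K$, the first of which supplies $D(x)$. We will use $K/N\le1/4$ and $N\le16m^{3/2}$. For the rest of this section we assume the hypotheses of Theorem 1.2.

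**Convergence.** Let $X_j$ be the closed ball about $x_j$ of radius $R_j=2^{10}\kappa^{5/2}\sqrt{\varphi(x_j)/q}$.

**LEMMA 4.2.** *For every outcome of the random draws,*

$$m\le4\kappa,\qquad\varphi(x_{j+1})\le(1-1/\kappa)\varphi(x_j),\qquad X_{j+1}\subset X_j\subset X.$$

*All model problems of cycle $j$ are posed at points of $X_j$. The iterates converge to a point $x_\infty\in\bigcap_jX_j$ with $\varphi(x_\infty)=0$.*

*Proof.* We use induction on $j$. For $t\in X$, inequality (10) gives

$$\|h(t)\|\le\sqrt{3D(t)/q},\qquad0\le D(t)\le\varphi(t). \tag{17}$$

In a momentum cycle it follows that $x^1=S(x)$. By construction, $\|v^k-x\|\le\rho$ and $\|x^k-x\|\le k\rho$. Thus all $x^k,y^k,v^k$ lie within

$$K\rho=64m^{3/2}\sqrt{D(x)/q} \tag{18}$$

of $x$. In a long cycle, applying (17) step by step shows that the points stay within $N\sqrt{3\varphi(x)/q}$ of $x$. Both distances are at most $64m^{3/2}\sqrt{\varphi(x)/q}\le R_j/(2\kappa)$.

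In either case $\varphi(x_{j+1})\le\varphi(S(x))\le(1-1/\kappa)\varphi(x)$. Hence $R_{j+1}\le(1-1/(2\kappa))R_j$ and $X_{j+1}\subset X_j$.

If $m\ge\kappa$, then (A2) gives $\ell\le0\le\varphi(x_{j+1})$, so $m$ is not increased. This preserves $m\le4\kappa$. The last assertion follows from $R_j\to0$. ∎

**One momentum cycle.** Call a reachable state $(x,m)$ *favorable* if a momentum cycle from this state returns a value at most $\varphi(x)/2$ with probability at least $1/2$. This is a deterministic property of the state. States with $\varphi(x)=0$ are favorable. For the others put

$$r=70m^{3/2}\sqrt{\varphi(x)/q},\qquad\eta=\frac1{40000\,Bm^3}. \tag{19}$$

Then $\eta r^2\le\varphi(x)/8$ and $r\le1/\eta$.

**LEMMA 4.3.** *There is a constant $\Gamma_1\le B^{c(s+1)}$ with the following property. A reachable state $(x,m)$ with $0<\varphi(x)\le2mD(x)$ and $\Gamma_1r\le\eta$ is favorable if there exists $\bar x\in X$ such that*

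$$\varphi(\bar x)=0,\qquad\|x-\bar x\|\le\min\big\{\rho,\ 4\sqrt{m\varphi(x)/q}\big\},$$

*and $r$ is not $\eta$-critical for $\bar x$.*

*Proof.* By (18), all $x^k,y^k,v^k$ lie within $r$ of $\bar x$. Fix $k$ and abbreviate $y=y^k$, $h=h(y)$ and $g=g(y)$. By (10),

$$E(y)-\frac{\|g\|^2}{8q}\ge\varphi(S(y))+\frac q9\|h\|^2\ge\varphi(x^{k+1}). \tag{20}$$

The last inequality is clear if $\|h\|\le\rho$. Otherwise it follows from $\varphi(S(y))\ge0$ and $q\rho^2/9=16m^2D(x)/9\ge\varphi(x)$.

Define

$$\alpha_k=\frac{k+1}{4q},\qquad A_k=k\alpha_k,\qquad V_k=A_k\varphi(x^k)+\tfrac12\|v^k-\bar x\|^2.$$

Then $A_{k+1}=A_k+2\alpha_k$ and $\alpha_k^2/2\le A_{k+1}/(8q)$. The projection $\Pi$ is nonexpansive and fixes $\bar x$. Together with (20), this gives

$$V_{k+1}\le\tfrac12\|v^k-\bar x\|^2+A_{k+1}E(y)-\alpha_kg^\top(y-\bar x)-\alpha_kg^\top(v^k-y).$$

Since $r$ is not critical, $g^\top(y-\bar x)\ge2E(y)-\eta r^2$. By (9) and (11), we can choose $\Gamma_1$ so that

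$$|(g-\hat g(y))^\top(v^k-y)|\le\Gamma_1r^3\le\eta r^2.$$

Put $\psi(\tau)=E(x^k+\tau(v^k-x^k))$. Proposition 2.4 shows that almost surely

$$V_{k+1}\le\tfrac12\|v^k-\bar x\|^2+\alpha_k\big[k\psi(\tau_k)-(1-\tau_k)\psi'(\tau_k)\big]+2\alpha_k\eta r^2.$$

For $k=0$ the bracket vanishes, because $v^0=x^0$. For $k\ge1$ its conditional expectation is

$$-k\int_0^1\frac{d}{d\tau}\big[(1-\tau)^k\psi(\tau)\big]\,d\tau=k\psi(0)\le k\varphi(x^k).$$

Thus $\mathbb E V_{k+1}\le\mathbb E V_k+2\alpha_k\eta r^2$. Summing and dividing by $A_K=\sum_{k<K}2\alpha_k$, we obtain

$$\mathbb E\,\varphi(x^K)\le\frac{2q\|x-\bar x\|^2}{K^2}+\eta r^2\le\frac{\varphi(x)}8+\frac{\varphi(x)}8.$$

Markov's inequality completes the proof. ∎

**Long cycles locate the limit.** Lemma 4.3 asks only for the existence of a suitable $\bar x$. We may therefore fix an entire run and use its limit as $\bar x$, although that limit depends on later random draws.

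**PROPOSITION 4.4.** *In every run and for every value of $m$, at most $M=C\,10^s\log(B\kappa)$ long cycles start from unfavorable states with that value of $m$.*

*Proof.* Consider the consecutive cycles that use $m$. If there are finitely many, let $x_e$ be the starting point of the last one and discard that cycle. Otherwise let $x_e=x_\infty$. Put $\tilde\varphi=\varphi-\varphi(x_e)$.

The remaining cycles all pass the test (c). Hence each of their test points $t$ satisfies

$$D(t)\le\tilde\varphi(t)\le mD(t),\qquad\text{and so}\qquad\tilde\varphi(S(t))\le(1-1/m)\tilde\varphi(t). \tag{21}$$

Every remaining cycle therefore multiplies $\tilde\varphi$ by at most $1-1/m$. A long one multiplies it by at most $e^{-N/m}=e^{-16(\nu+1)}$.

Call a remaining long cycle from $x$ *early* if

$$\varphi(x_e)\le2^{-22}\kappa^{-5}\tilde\varphi(x). \tag{22}$$

For a long cycle that is not early, (A2) and (21) give

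$$\varphi(x_e)/\kappa\le D(x)\le\tilde\varphi(x)<2^{22}\kappa^5\varphi(x_e).$$

There are thus at most $C\log(2\kappa)$ such cycles.

Now consider an early long cycle from $x$ with $\varphi(x)>0$, and put $\delta=\sqrt{m\tilde\varphi(x)/q}$. We bound the distance from $x$ to $x_\infty$ in three parts.

First, (17) and (21) give at each test point

$$\|h(t)\|\le2\sqrt{3m/q}\,\Big(\sqrt{\tilde\varphi(t)}-\sqrt{\tilde\varphi(S(t))}\Big).$$

The long cycle itself therefore moves by at most $\sqrt{12}\,\delta$.

Second, by this estimate, (18) and (21), a later remaining cycle from $x'$ moves by at most $64m^{3/2}\sqrt{\tilde\varphi(x')/q}$. Summing a geometric series bounds the further distance to $x_e$ by

$$128\,m^2e^{-8(\nu+1)}\delta\le\delta/4.$$

Third, Lemma 4.2, (22) and $m\ge4$ give $\|x_e-x_\infty\|\le\delta/4$.

Adding the three parts and using (21), we find

$$\|x-x_\infty\|\le4\delta\le\min\big\{\rho,\ 4\sqrt{m\varphi(x)/q}\big\}.$$

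Moreover, $\varphi(x)\le2\tilde\varphi(x)\le2mD(x)$. If the state is unfavorable, Lemma 4.3 leaves two possibilities for its radius $r$ from (19). Either $r>\eta/\Gamma_1$, or $r$ is $\eta$-critical for $x_\infty$.

By (22), an early long cycle multiplies $\varphi$ by less than $1/4$. The radii of these cycles therefore form a separated sequence in $(0,1/\eta]$. At most $C(s+1)\log(B/\eta)$ of them exceed $\eta/\Gamma_1$. By Theorem 3.2, at most $C\,10^s\log(B/\eta)$ are critical for the single point $x_\infty$. Since $m\le4\kappa$, we have $\log(B/\eta)\le C\log(B\kappa)$, and the assertion follows. ∎

*Proof of Theorem 1.2.* Convergence was shown in Lemma 4.2. Given the past, the expected number of model problems in a cycle is at most

$$K+(K/N)N=2K\le64\sqrt\kappa.$$

Fix $m$, and let $J_m$ be the number of cycles that start from an unfavorable state with this $m$. The state is known before the kind of cycle is drawn. Hence the expected number of long cycles among them is $(K/N)\,\mathbb EJ_m$, which is at most $M$ by Proposition 4.4. Their expected total cost is thus at most $2K\,\mathbb EJ_m\le2MN$. Summing over $m=4^\nu\le4\kappa$ bounds the expected cost of all cycles from unfavorable states by $CM\kappa\log(2\kappa)$.

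A cycle from a favorable state halves $\varphi$ with conditional probability at least $\frac34\cdot\frac12=\frac38$. No cycle increases $\varphi$, and $\lceil\log_2(1/\varepsilon)\rceil$ halvings reach the target. The expected number of such cycles started before the target is reached is therefore at most $\frac83\lceil\log_2(1/\varepsilon)\rceil$. Their expected cost is at most $171\sqrt\kappa\,\lceil\log_2(1/\varepsilon)\rceil$. Adding the two contributions gives (3). ∎

## 5. Growth Conditions and Examples

Let $x_*$ be a local minimizer with $\varphi(x_*)=0$, and let $\mu>0$. We consider *quadratic growth*,

$$\varphi(x)\ge\tfrac\mu2\|x-x_*\|^2\qquad\text{for }x\text{ near }x_*, \tag{QG}$$

and the *Polyak–Łojasiewicz inequality* in terms of directional derivatives,

$$\min_{\|d\|=1}\varphi'(x;d)\le-\sqrt{2\mu\varphi(x)}\qquad\text{for }x\text{ near }x_*\text{ with }\varphi(x)>0. \tag{PL}$$

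The second condition allows nonisolated minimizers. Passing from such conditions to an unaccelerated rate is in the spirit of [1, 3, 4, 5]. We include the argument to obtain an explicit $\kappa$.

**COROLLARY 5.1.** *Let (A1) and $\varphi\circ S\ge0$ hold on a ball about $x_*$, and assume (QG) or (PL). Then the conclusions of Theorem 1.2 hold with $\kappa=16+11q/\mu$ for all $x_0$ sufficiently close to $x_*$.*

The condition $\varphi\circ S\ge0$ excludes jumps to lower values elsewhere. It is automatic at a global minimizer, and it holds at a local one for all large $q$.

*Proof.* The radius required in Theorem 1.2 tends to zero as $x_0\to x_*$. It therefore suffices to verify the contraction in (A2) for $y$ near $x_*$.

Under (QG), inequality (10) gives

$$E(y)\ge\tfrac\mu2\|S(y)-x_*\|^2+\tfrac q3\|h\|^2\ge\beta\|y-x_*\|^2,\qquad\beta=(2/\mu+3/q)^{-1}.$$

Together with (16), this shows that near $x_*$

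$$E(y)\le g(y)^\top(y-x_*)\le\tfrac{4q}3\|h\|\sqrt{E(y)/\beta}.$$

Squaring and using (10) again, we obtain $E(y)\le\frac{16q}{3\beta}\big(E(y)-\varphi(S(y))\big)$. The contraction follows because $16q/(3\beta)\le\kappa$ and $E(y)\le\varphi(y)$.

Under (PL), put $t=(1+2q/\mu)^{-1}$. Let $x'$ minimize

$$x\mapsto\max\big\{\sqrt{\varphi(x)}-(1-t)\sqrt{\varphi(y)},\,0\big\}+\sqrt{\mu/3}\,\|x-y\|$$

over a fixed small closed ball about $x_*$. Comparison with $x=y$ gives $\|x'-y\|\le t\sqrt{3\varphi(y)/\mu}$, so $x'$ is interior when $y$ is close to $x_*$. If the first term were positive at $x'$, then (PL) would give a direction in which it decreases at rate at least $\sqrt{\mu/2}$. This contradicts minimality. Hence $\varphi(x')\le(1-t)^2\varphi(y)$, and (10) yields

$$\varphi(S(y))\le\big[(1-t)^2+2qt^2/\mu\big]\varphi(y)=(1-t)\varphi(y).$$

Since $t\ge1/\kappa$, the proof is complete. ∎

*Example 5.2 (Isolated minimizers).* LIKQ, second order sufficiency and strict complementarity imply (QG), as noted in [11, Section 3]. The functions $\max(|x_1|,x_2^2)$ and $\max_ix_i^2$ of [11, Examples 2.7 and 2.10] satisfy (QG) although they violate LIKQ. The first function of Example 1.1 satisfies it as well.

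*Example 5.3 (Crossing minimizers).* Let $\varphi=\min(|x_1|,x_2^2)$ and $0<\varphi(x)\le1/4$. If $x_2^2\le|x_1|$, decreasing $|x_2|$ gives the directional derivative $-2\sqrt{\varphi(x)}$. Otherwise, decreasing $|x_1|$ gives $-1$. Thus (PL) holds at the origin with $\mu=2$.

*Example 5.4 (Piecewise linear least squares).* Let $\varphi=\|\Psi\|^2$, where $\Psi$ is continuous and piecewise linear with $\Psi(x_*)=0$. This includes the squared natural residual of any solvable linear complementarity problem.

Near $x_*$, the map $\Psi$ is affine on each of finitely many polyhedral cones with apex $x_*$. By Hoffman's error bound, each $x$ near $x_*$ lies within $c_H\|\Psi(x)\|$ of a zero $x'$ in the same cone, for some constant $c_H$. Since $\varphi(x+t(x'-x))=(1-t)^2\varphi(x)$ for $0\le t\le1$, condition (PL) holds with $\mu=2/c_H^2$. Here the minimizers form a union of polyhedra that may have different dimensions.

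**Sharpness of the leading term.** For $s=0$ the piecewise linearization is the tangent. A quadratic whose Hessian has spectrum in $[1/Q,1]$, with $Q>1$, satisfies (A1) and (A2) with $q=3$ and $\kappa=3Q$.

The Chebyshev bound for conjugate gradients is sharp [9, Section 3.1]. Thus, for each $k$, there are such a quadratic in $k+1$ variables and a starting point for which every point in the $k$th affine Krylov space has relative gap at least

$$\Big(\frac{\sqrt Q-1}{\sqrt Q+1}\Big)^{2k}.$$

After scaling the initial gap to one, $B$ is bounded independently of $k$. Hence, for $Q\ge2$, no method confined to the span of its gradients, randomized or not, has a dimension-independent bound with a leading term of smaller order than that of (3).

## 6. Summary and Outlook

Under (A1) and (A2), the rate $1-1/\kappa$ of SPLOP can be improved to the square root rate known from convex quadratics, up to a one-time cost and in expectation. The method uses the same model problems and only first derivatives. Two facts take the place of convexity and kink qualifications. The envelope satisfies an approximate Euler identity at all but boundedly many scales about each minimizer, and occasional long runs of SPLOP allow that identity to be applied at the limit of the iteration.

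We do not know whether the factor $10^s$ in (3) can be replaced by a polynomial. It arises only from counting types in Theorem 3.2. We have not optimized the absolute constants or tested the method numerically. It also remains open how accurately the model problems must be solved, since both the chain rule and inequality (10) use their global minimizers.
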